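# Sharp Worst-Case Rates for Inertial Primal-Dual Methods with Implicit Hessian-Driven Damping on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to constant factors, the worst-case errors of the inertial primal-dual system of Sun, Gao, He and Teo and of its implicit discretization. The problems have linear equality constraints, a saddle point, and a strongly convex, possibly non-smooth objective. Let the dual scaling $\eta$ be non-decreasing, with relative growth rate bounded by a constant below an explicit threshold. Let $H$ be its initial value plus its integral (or sum). At any given time and for bounded initial error, the worst-case objective error and feasibility measure are of order $1/H$, the distance to the solution is of order $1/\sqrt H$, and the velocity is of order $\sqrt\eta/H$. Sun et al. proved the bound $1/\sqrt\eta$ for all four quantities. Our lower bounds come from smooth one-dimensional problems. The matching upper bounds rest on a monotone quantity built from a covariance of the past trajectory. We show that the threshold cannot be raised. For small Hessian-driven damping and relative growth tending to zero, we also find the sharp coefficient of the initial dual error in the feasibility bound.

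**Keywords** Primal-dual dynamics · Lower bound · Worst-case rate · Time scaling · Hessian-driven damping

**Mathematics Subject Classification** 90C25 · 37N40 · 34D05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semi-continuous and $\mu$-strongly convex, and let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. We are concerned with the problem
$$\min_x f(x)\quad\text{s.t.}\quad Ax=b.\tag{1}$$
Its Lagrangian $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$ is assumed to have a saddle point $(x^*,\lambda^*)$.

Inertial primal-dual dynamics for Problem (1) were developed by Zeng et al. [1] and by Boţ and Nguyen [2]. He et al. [3, 4] kept the inertia only in the primal equation and used a time scaling. For strongly convex objectives, He et al. [5] combined the damping $2\sqrt\mu$ with a growing dual scaling and reached the rate $\mathcal O(e^{-\sqrt\mu t})$ for the objective error and the feasibility measure. Zhang et al. [6] studied a related system with inertia in both variables. For a dual scaling with $0\le\dot\eta\le\sqrt\mu\,\eta$, they obtained $\mathcal O(1/\eta)$ for the primal-dual gap and $\mathcal O(1/\sqrt\eta)$ for the distance and the velocity.

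Implicit Hessian-driven damping was first studied for unconstrained problems [7, 8]. Sun et al. [9] applied it to Problem (1) through the system
$$\begin{cases}\ddot x+2\sqrt\mu\,\dot x+\partial f(z)+A^\top\lambda\ni0,\qquad z=x+\beta\dot x,\\[1mm] \dot\lambda=\eta(t)\big(A(z+\dot z/\sqrt\mu)-b\big),\end{cases}\qquad t\ge t_0.\tag{2}$$
Their algorithm starts from $x_0=x_1$ and is equivalent to the scheme
$$\begin{cases}\dfrac{x_{k+1}-2x_k+x_{k-1}}{s}+2\sqrt\mu\,\dfrac{x_{k+1}-x_k}{\sqrt s}+\partial f(z_{k+1})+A^\top\lambda_{k+1}\ni0,\\[3mm] \lambda_{k+1}=\lambda_k+\eta_k\Big(Az_{k+1}-b+\dfrac{A(z_{k+1}-z_k)}{\sqrt{\mu s}}\Big),\end{cases}\tag{3}$$
where $z_k=x_k+\beta(x_k-x_{k-1})$. For System (2) they assume $0\le\beta\le\frac{\sqrt{10}-1}{3\sqrt\mu}$, $0\le\dot\eta\le\frac{\sqrt\mu}2\eta$ and $\eta\to\infty$. They then bound the objective error, the feasibility measure, the distance to $x^*$ and the velocity by $\mathcal O(1/\sqrt\eta)$, which is $\mathcal O(e^{-\sqrt\mu t/4})$ at best. For smooth $f$ they prove the same bounds for Scheme (3). We ask how far these four estimates can be improved.

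The rates in [6, 9] are expressed by the current value of the scaling. For the unconstrained heavy ball system, Attouch et al. [10] obtained a rate in terms of an integral of the scaling, using a non-increasing mechanical energy. In System (2) the primal variable exchanges energy with the multiplier, so a different monotone quantity is needed. We obtain one by averaging the trajectory with exponentially decaying weights. The positivity behind it is in the spirit of the multipliers of Zames and Falb [11]. Our contributions are the following.

- **The continuous time level.** Suppose that $0\le\dot\eta\le\theta\sqrt\mu\,\eta$, where $\theta$ is below the threshold $\theta^*$ in (8). This includes all parameters admitted for System (2) in [9], and also bounded scalings. Put $H(t)=\eta(t_0)/\sqrt\mu+\int_{t_0}^t\eta$. The worst-case errors at time $t$, over all problems with bounded initial error, have the orders in the table below. The upper bounds involve no Lipschitz constant, rank condition or dimension. They fail for every $\theta>\theta^*$.

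| Quantity | Bound in [9] | Exact worst-case order | Exact order for $\eta=t^p$ |
|---|---|---|---|
| objective error | $1/\sqrt\eta$ | $1/H$ | $t^{-p-1}$ |
| feasibility measure | $1/\sqrt\eta$ | $1/H$ | $t^{-p-1}$ |
| distance to $x^*$ | $1/\sqrt\eta$ | $1/\sqrt H$ | $t^{-(p+1)/2}$ |
| velocity | $1/\sqrt\eta$ | $\sqrt\eta/H$ | $t^{-p/2-1}$ |

- **The discrete time level.** The same holds for Scheme (3) with non-decreasing $\eta_k$, with a sum in place of the integral and a threshold that also depends on $\mu s$. For these scalings, the worst-case feasibility measure is never smaller than the classical guarantee for the method of multipliers with the same dual steps. If $\beta\sqrt{\mu s}\le\frac12$ and $\eta_k/\eta_{k-1}\to1$, the two methods have the same leading coefficient in front of the initial dual error.

Section 2 sets up one notation for both time levels. Sections 3 and 4 contain the upper and the lower bounds. Section 5 restates the results in the variables of [9], and Section 6 concludes.

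## 2 Preliminaries

Put $h=0$ for System (2) and $h=\sqrt{\mu s}$ for Scheme (3). Time ranges over $\mathbb T=[0,\infty)$ if $h=0$ and over $\mathbb T=\{0,h,2h,\dots\}$ if $h>0$. Time intervals are intersected with $\mathbb T$, and $\phi^-(t)=\phi(t-h)$. For $h=0$, $D$ is the derivative, and relations involving it hold almost everywhere. For $h>0$ we set $D\phi=(\phi-\phi^-)/h$ and $\int_{t_1}^{t_2}\phi=h\sum_{t_1<t\le t_2}\phi(t)$. In both cases,
$$\int_{t_1}^{t_2}D\phi=\phi(t_2)-\phi(t_1),\qquad D(\phi\psi)=\phi\,D\psi+\psi^-D\phi,\qquad \tfrac12D\|\phi\|^2\le\langle\phi,D\phi\rangle.\tag{4}$$

Until the end of Section 4, and in the Appendix, we use normalized variables. The new $x$, $\lambda$ and $A$ are $\sqrt\mu(x-x^*)$, $\lambda-\lambda^*$ and $A/\sqrt\mu$.

- For System (2), the new time, $\beta$ and $\eta$ are $\sqrt\mu(t-t_0)$, $\sqrt\mu\beta$ and $\eta/\sqrt\mu$.
- For Scheme (3), the iterate $(x_k,\lambda_k)$ is placed at time $(k-1)h$, the new $\beta$ is $h\beta$, and $\eta(kh)=\eta_k/h$.

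Let $F$ be the gap $\mathcal L(\cdot,\lambda^*)-\mathcal L(x^*,\lambda^*)$ as a function of the new variable. Then $F=\frac12\|\cdot\|^2+g$, where $g$ is convex and $g\ge0=g(0)$. Its conjugate satisfies $g^*\ge0=g^*(0)$. The feasibility measure becomes $\|Ax\|$, and the objective error becomes
$$\mathcal E(x)=F(x)-\langle\lambda^*,Ax\rangle.$$
With the notation
$$z=x+\beta Dx,\qquad w=z+Dz,\qquad y=D^2x+(2+\beta)Dx+x,\tag{5}$$
both (2) and (3) read
$$y+u+A^\top\lambda=0,\qquad u\in\partial g(z),\qquad D\lambda=\eta Aw\qquad(t>0).\tag{6}$$
For $h=0$, a solution means $x\in W^{2,2}_{loc}$ with $\lambda$ locally absolutely continuous. Every solution satisfies
$$Dg(z)\le\langle u,Dz\rangle,\qquad \langle u,z\rangle=g(z)+g^*(u).\tag{7}$$
For $h>0$ the first relation is the subgradient inequality. For $h=0$ it follows from the chain rule [12, Lemme 3.3]: if $z\in W^{1,2}$, $u\in L^2$ and $u\in\partial g(z)$ a.e., then $g(z)$ is absolutely continuous with derivative $\langle u,\dot z\rangle$.

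Let $r\in(0,1]$ be the smaller root of $r^2-(2+\beta)r+1=0$. With $1/0=\infty$, define
$$\theta^*=\min\{1,\ 1/\beta,\ 2r+hr^2\}.\tag{8}$$
Thus $\theta^*=1$ for $\beta\le\frac12$, and $\theta^*>\frac12$ for $\beta<2$.

**Assumption 2.1** The scaling $\eta$ is positive, locally absolutely continuous if $h=0$, and satisfies $0\le D\eta\le\theta\eta^-$ for a constant $\theta\in[0,\theta^*)$.

We put $H(t)=\eta(0)+\int_0^t\eta$. The initial error $R$, assumed finite, is defined by
$$\begin{aligned}R_1^2&=\eta(0)\big(F(x(0))+F(z(0))+\|Dx(0)\|^2\big),\\ R^2&=\|\lambda(0)\|^2+R_1^2+\eta(0)^2\big(\|Ax(0)\|^2+\|Az(0)\|^2\big).\end{aligned}\tag{9}$$
Fix numbers $\gamma$ and $N>1$ with
$$\theta+(1+\theta h)/N<\gamma<\theta^*.\tag{10}$$
The letters $c,C,C_0,C_1,\dots$ denote positive constants that depend only on $\beta,h,\theta,\gamma,N$. Outside the proof of Theorem 3.2, we regard $\gamma$ and $N$ as fixed functions of $\beta,h,\theta$.

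Let $e_\nu(t)=e^{\nu t}$ if $h=0$ and $e_\nu(t)=(1+\nu h)^{t/h}$ if $h>0$, so that $De_\nu=\nu e_\nu^-$. For $t\le T$, Assumption 2.1 gives
$$\eta\le H,\qquad \eta(T)\le e_\theta(T-t)\eta(t),\qquad H(T)\le(1+T-t)e_\theta(T-t)H(t).\tag{11}$$
If $D\phi=\nu(\psi-\phi)$ with $\nu>0$, then $\phi(T)$ is the convex combination
$$\phi(T)=\frac1{e_\nu(T)}\Big(\phi(0)+\int_0^T\psi\,De_\nu\Big).\tag{12}$$

**Lemma 2.1** If $\phi\ge0$ and $D\omega\le\nu\omega^-$, then $\omega(\nu+D)\phi\ge(1+\nu h)D(\omega\phi)$. For $\omega=e_\nu$, equality holds for every real $\phi$.

*Proof* The two sides differ by $\phi^-(\nu\omega^--D\omega)$. ∎

The next lemma is an explicit instance of the positive real lemma of control theory.

**Lemma 2.2** There is a quadratic form $Q$ with $c(\|x\|^2+\|v\|^2)\le Q(x,v)\le C(\|x\|^2+\|v\|^2)$ such that, for every function $x$ and every constant $\xi\in\mathbb R^n$, the functions in (5) satisfy
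$$\langle y-\xi,w-\xi\rangle\ge(\gamma+D)Q(x-\xi,Dx)+c\|w-\xi\|^2.\tag{13}$$

The last lemma refines the device of [4] of integrating the dual equation.

**Lemma 2.3** Let Assumption 2.1 hold and let $\nu\in\{\gamma,1\}$. Suppose that real functions on $[0,T]$ satisfy $\eta(\nu+D)\phi\le D\psi$, $\psi(T)=0$ and $|\psi(t)|\le\delta(1+T-t)^2$. Then
$$\phi(T)\le\frac{C\delta}{\eta(T)}+\frac{C\eta(0)|\phi(0)|}{H(T)}.$$

Lemmas 2.2 and 2.3 are proved in the Appendix.

## 3 The Upper Bounds

In this section Assumption 2.1 holds and $(x,\lambda)$ solves (6). We begin with an energy estimate of the kind used in [6, 9]. Define
$$W=g(z)+Q(x,Dx),\qquad E=\tfrac12\|\lambda\|^2+(1+\theta h)\eta\,g(z),$$
$$\Psi=\langle y,w\rangle-\tfrac12\|w\|^2,\qquad \Phi=g^*(u)+\Psi.$$

**Proposition 3.1** We have
$$DE\le-\eta\Phi,\qquad \eta(\gamma+D)W\le-\tfrac12D\|\lambda\|^2,\qquad \|\lambda\|^2+2\eta W\le\|\lambda(0)\|^2+CR_1^2.\tag{14}$$

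*Proof* By (6), $\eta\langle y+u,w\rangle=-\langle\lambda,D\lambda\rangle$. Hence (4) and (7) give
$$\eta\big(\langle y,w\rangle+g^*(u)+(1+D)g(z)\big)\le-\tfrac12D\|\lambda\|^2.$$
The first claim now follows from Lemma 2.1, and the second from (13) with $\xi=0$. By the second claim and Lemma 2.1, $\frac12\|\lambda\|^2+(1+\theta h)\eta W$ is non-increasing. This proves the third. ∎

We now average over the past. Fix $T\in\mathbb T$, work on $[0,T]$, and set
$$\ell=N\eta(T),\qquad\alpha=\frac\eta\ell,\qquad\tilde\alpha=\frac\alpha{1+h\alpha},\qquad\hat\alpha=(1+\gamma h)\tilde\alpha.$$
Then $\alpha<1$ and $\alpha/(1+h)\le\tilde\alpha\le\hat\alpha\le(1+h)\alpha$. Moreover,
$$0\le D\tilde\alpha\le\theta\tilde\alpha^-,\qquad \hat\alpha\le\gamma_0:=\frac{1+\gamma h}{N+h}<\gamma.$$
Define the mean $\bar\phi$ of a function $\phi$, and a scalar function $q$, by
$$D\bar\phi=\alpha(\phi-\bar\phi),\quad\bar\phi(0)=0,\qquad Dq=-\alpha q=-\tilde\alpha q^-,\quad q(0)=1.\tag{15}$$
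Explicitly, $\bar\phi(t)=q(t)\int_0^t\omega\phi$ with $\omega=\tilde\alpha/q$, and $\bar1=1-q$. So $\bar\phi(t)$ is an expectation for a probability measure that lives on $(0,t]$ and on one extra atom of mass $q(t)$, where $\phi$ is given the value $0$. The atom represents the saddle point. The covariance for this measure is
$$\operatorname{Cov}(\phi,\psi)=\overline{\langle\phi,\psi\rangle}-\langle\bar\phi,\bar\psi\rangle.$$

**Lemma 3.1** On $[0,T]$ the following hold.

(i) If $\phi\ge0$, then $\overline{(\gamma+D)\phi}\ge\hat\alpha\phi-q\,\hat\alpha(0)\phi(0)$.

(ii) $\|\overline{D\phi}\|\le2\sup_{[0,T]}\|\phi\|$.

(iii) $D\operatorname{Cov}(\phi,\psi)=\alpha\langle\phi-\bar\phi,\psi-\bar\psi\rangle-\tilde\alpha\operatorname{Cov}(\phi,\psi)^-$.

*Proof* For $h=0$ we have $\dot\omega/\omega=\dot\eta/\eta+\alpha$. For $h>0$ we have $\omega/\omega^-=(1+h\alpha^-)\eta/\eta^-$. In both cases (10) gives $0\le D\omega\le\gamma\omega^-$. Integrating Lemma 2.1 yields (i). Integration by parts gives $\|\int_0^t\omega D\phi\|\le2\omega(t)\sup\|\phi\|$, and hence (ii).

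For $h=0$, (iii) follows by differentiating. For $h>0$, the measure at time $t$ is a mixture of the previous one and a point mass at $t$ of weight $h\tilde\alpha$. Therefore
$$\operatorname{Cov}=(1-h\tilde\alpha)\operatorname{Cov}^-+h\tilde\alpha(1-h\tilde\alpha)\langle\phi-\bar\phi^-,\psi-\bar\psi^-\rangle.$$
Now use $\phi-\bar\phi^-=(1+h\alpha)(\phi-\bar\phi)$ and $1-h\tilde\alpha=1/(1+h\alpha)$. ∎

The force $y+u$ is not a monotone function of $w$ pointwise in time. The key fact is that their covariance is nevertheless non-negative, up to a term that comes from the initial data.

**Proposition 3.2** There is a constant $C_0$ such that $K:=\ell\operatorname{Cov}(y+u,w)+C_0R^2q$ satisfies, on $[0,T]$,
$$K\ge R^2q+c\,\eta\|Dx\|^2,\qquad \ell\big(\bar\Psi-\tfrac12\|\bar y\|^2\big)\ge-CK.\tag{16}$$

*Proof* Fix $t\le T$. All means, and $q$, are evaluated at $t$. Put $\Delta=\operatorname{Cov}(w,w)+\|\bar y-\bar w\|^2$.

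We first treat $y$. Let $\xi$ be the constant vector $(\bar y+\bar w)/2$. Inequality (13) for the zero function gives $\|\xi\|^2\ge\gamma Q(\xi,0)+c\|\xi\|^2$. We add $q$ times this to the mean of (13) and apply Lemma 3.1(i). Since $\overline{\|w-\xi\|^2}+q\|\xi\|^2\ge\operatorname{Cov}(w,w)$, we get
$$\begin{aligned}\operatorname{Cov}(y,w)-\tfrac14\|\bar y-\bar w\|^2&=\overline{\langle y-\xi,w-\xi\rangle}+q\|\xi\|^2\\ &\ge c\operatorname{Cov}(w,w)+\hat\alpha\,Q(x-\xi,Dx)\\&\quad+q\big[\gamma Q(\xi,0)-\hat\alpha(0)Q(x(0)-\xi,Dx(0))\big].\end{aligned}$$
By Young's inequality, $Q(x(0)-\xi,Dx(0))\le(\gamma/\gamma_0)Q(\xi,0)+CQ(x(0),Dx(0))$. So the bracket is at least $-CR^2/\ell$, and
$$\ell\operatorname{Cov}(y,w)\ge c\big(\ell\Delta+\eta\|Dx\|^2\big)-CR^2q.\tag{17}$$

We next treat $u$. Consider the convex function
$$G(\zeta)=g(\zeta)+\overline{g^*(u)}-\langle\bar u,\zeta\rangle.$$
It is an expectation of Fenchel–Young gaps, so $G\ge0$. With the means still frozen at $t$, (7) gives at all times in $(0,t]$
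$$\langle u-\bar u,w\rangle\ge g^*(u)-\overline{g^*(u)}+(1+D)G(z).$$
Take means, and use Lemma 3.1(i), $\gamma<1$ and $\hat\alpha(0)<1$:
$$\operatorname{Cov}(u,w)\ge q\,\overline{g^*(u)}-q\hat\alpha(0)G(z(0))\ge-q\hat\alpha(0)\big[g(z(0))-\langle\bar u,z(0)\rangle\big].$$
By (6), $-\langle\bar u,z(0)\rangle=\langle\bar y,z(0)\rangle+\langle\bar\lambda,Az(0)\rangle$. By (14), $\|\bar\lambda\|\le CR$, and $\|x\|+\|Dx\|\le CR/\sqrt{\eta(0)}$ at all times. Lemma 3.1(ii), applied to $Dx$, then gives $\|\bar y\|\le CR/\sqrt{\eta(0)}$. Hence the last bracket is at most $CR^2/\eta(0)$, and
$$\ell\operatorname{Cov}(u,w)\ge-CR^2q.\tag{18}$$

For $C_0$ large, (17) and (18) give $K\ge R^2q+c(\ell\Delta+\eta\|Dx\|^2)$. This contains the first claim. The second follows from it, from (17), and from the identity $\bar\Psi-\frac12\|\bar y\|^2=\operatorname{Cov}(y,w)-\frac12\Delta$. ∎

For a gradient flow, the squared gradient norm, the function value and the squared distance form a chain in which each member bounds the decrease of the next from below (cf. [12]). We now build such a chain for (6).

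**Proposition 3.3** Let $p=\lambda-\bar\lambda$ and $\tau(t)=1+\int_0^t\alpha$. For $0\le t_1\le t\le T$,
$$\|p(t)\|^2+\eta(t)\|Dx(t)\|^2\le\frac{CR^2}{\tau(t)^2},\tag{19}$$
$$\big(\tau(t)-\tau(t_1)\big)^2\|p(t)\|^2\le2E(t_1)+\frac{CR^2}{\tau(t_1)}.\tag{20}$$

*Proof* **Step 1.** By (6) and (15),
$$Dp=\eta Aw-\alpha p,\qquad (y-\bar y)+(u-\bar u)=-A^\top p.\tag{21}$$
The first equation gives $p=\ell A\bar w+q\lambda(0)$, and so $Dp=\eta A(w-\bar w)-\alpha q\lambda(0)$. The second equation and Lemma 3.1(iii) give
$$DK=-\eta\langle p,A(w-\bar w)\rangle-\tilde\alpha K^-.$$
By (14), we can choose $C_1$ with $\|p\|\|\lambda(0)\|\le C_1R^2$. The coupling terms cancel, and
$$D\big(\tfrac12\|p\|^2+K+C_1R^2q\big)\le-\tilde\alpha K^-\le-(\tilde\alpha K)^-=-\tilde\alpha K+hD(\tilde\alpha K).$$
Thus $V:=\frac12\|p\|^2+K/(1+h\alpha)+C_1R^2q$ satisfies, in view of (16),
$$DV\le-\tilde\alpha K,\qquad \tfrac12\|p\|^2+cK\le V\le\tfrac12\|p\|^2+CK.\tag{22}$$

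**Step 2.** By (21), the three quantities $\eta\langle p,Aw\rangle$, $\eta\langle y-\bar y,w\rangle$ and $\eta\langle u-\bar u,w\rangle$ add up to zero. We bound each from below. By (21) and (4),
$$\eta\langle p,Aw\rangle\ge\tfrac12D\|p\|^2+\alpha\|p\|^2.$$
By (15) and (16),
$$\eta\langle y-\bar y,w\rangle\ge\eta\big(\Psi-\tfrac12\|\bar y\|^2\big)\ge\ell D\bar\Psi-C\alpha K.$$
For the third quantity, let $B=g(z)+\overline{g^*(u)}-\langle\bar u,z\rangle\ge0$. Then $\langle u-\bar u,z\rangle=g^*(u)-\overline{g^*(u)}+B$. Using (4), (7) and (15), we find
$$DB\le\langle u-\bar u^-,Dz\rangle-\alpha B\le(1+h\alpha)\langle u-\bar u,Dz\rangle.$$
With $P=(1+\theta h)\ell\tilde\alpha B\ge0$, Lemma 2.1 and $\theta<1$ now yield
$$\eta\langle u-\bar u,w\rangle\ge\ell D\overline{g^*(u)}+\ell\tilde\alpha(1+D)B\ge\ell D\overline{g^*(u)}+DP+cP.$$
Adding the three bounds gives
$$D\big(\tfrac12\|p\|^2+\ell\bar\Phi+P\big)\le-\alpha\|p\|^2-cP+C\alpha K.$$
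Also $\ell\bar\Phi\ge\ell\bar\Psi\ge-CV$ by (16) and (22). Hence, for $C_2$ large, $U:=\frac12\|p\|^2+\ell\bar\Phi+P+C_2V$ satisfies
$$DU\le-\alpha(2V+cP),\qquad \ell|\bar\Phi|+hV\le U\le\ell\bar\Phi+C(V+P).\tag{23}$$

**Step 3.** By (14) and (15), $D(E+\ell\bar\Phi)\le-\alpha\ell\bar\Phi$. So (23) shows that, for $C_3\ge1$ large, $J:=E+\ell\bar\Phi+C_3U$ satisfies $0\le J\le E+CU$. We obtain the chain
$$DJ\le-\alpha U,\qquad DU\le-2\alpha V,\qquad DV\le0.$$
For $t\ge t_1$, put $\sigma=\tau-\tau(t_1)$ and $\chi(t)=\int_{t_1}^t2\alpha\sigma^-\ge0$. Then
$$D(J+\sigma U+\chi V)=(DJ+\alpha U)+\sigma^-(DU+2\alpha V)+\chi^-DV\le0.$$
Since $D(\sigma^2)=2\alpha\sigma^-+h\alpha^2$, we have $\chi\ge\sigma^2-h\sigma$. Together with $U\ge hV$, this gives
$$\max\{\sigma(t)U(t),\ \sigma(t)^2V(t)\}\le E(t_1)+CU(t_1).\tag{24}$$
The functions $U$ and $V$ are non-increasing, and $E(0)+U(0)+V(0)\le CR^2$. So (24) with $t_1=0$ yields $U\le CR^2/\tau$ and $V\le CR^2/\tau^2$. The second bound, with (16) and (22), proves (19). Inserting the first bound into (24) proves (20). ∎

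**Theorem 3.1** Under Assumption 2.1, every solution of (6) satisfies, for all $T\in\mathbb T$,
$$\begin{cases}|\mathcal E(x(T))|\le CR(R+\|\lambda^*\|)/H(T),\\ \|Ax(T)\|\le CR/H(T),\\ \frac12\|x(T)\|^2\le F(x(T))\le CR^2/H(T),\\ \|Dx(T)\|\le CR\sqrt{\eta(T)}/H(T),\end{cases}$$
where $C$ depends only on $\beta,h,\theta$. The first three bounds also hold with $z$ in place of $x$.

*Proof* We have $\ell\tau(T)\ge H(T)$, so the velocity bound follows from (19) at $t=T$. Since $\tau(T)\le(1+T-t)\tau(t)$, (19) also gives
$$\|p(t)\|\le CR(1+T-t)\,\eta(T)/H(T),\qquad t\le T.\tag{25}$$
Integrating $D\lambda=Dp+\alpha p$, we obtain
$$\|\lambda(T)-\lambda(t)\|\le CR(1+T-t)^2\,\eta(T)/H(T).$$

We apply Lemma 2.3 twice. First, $\eta(1+D)Az=D\lambda$. For a unit vector $d$, take $\phi=\langle d,Az\rangle$ and $\psi=\langle d,\lambda-\lambda(T)\rangle$. This yields $\|Az(T)\|\le CR/H(T)$. Second, by (14) we may take $\phi=W$ and $\psi=\frac12(\|\lambda(T)\|^2-\|\lambda\|^2)$, for which $|\psi|\le CR\|\lambda(T)-\lambda\|$. This yields $F(z(T))\le CW(T)\le CR^2/H(T)$. As $T$ is arbitrary, both bounds on $z$ hold at all times.

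If $\beta=0$, then $x=z$. Otherwise $Dx=\nu(z-x)$ with $\nu=1/\beta>\theta$. By (12), Jensen's inequality and (11),
$$F(x(T))\le\frac{CR^2}{e_\nu(T)}\Big(\frac1{H(0)}+\int_0^T\frac{De_\nu}{H}\Big)\le\frac{CR^2}{H(T)}.$$
The same argument gives $\|Ax(T)\|\le CR/H(T)$. Finally, $|\mathcal E|\le F+\|\lambda^*\|\|A\cdot\|$. ∎

For slowly varying scalings the feasibility bound can be made precise.

**Theorem 3.2** Let Assumption 2.1 hold with $\theta^*=1$, and let $D\eta/\eta\to0$ as $t\to\infty$. Then there is a function $\varepsilon(T)\to0$, independent of the problem and of the solution, such that
$$H(T)\|Ax(T)\|\le\|\lambda(0)\|+CR_1+\varepsilon(T)R.$$

*Proof* Below, $o(1)$ refers to $T\to\infty$ and is uniform over problems and solutions. By (14), $\Lambda:=\sup\|\lambda\|\le\|\lambda(0)\|+CR_1$. The hypothesis implies $\eta/H\to0$.

Fix $\delta\in(0,1)$ and put $N=1+\delta$. Since $\theta^*=1$, condition (10) holds for this $N$ with some $\theta'>0$ in place of $\theta$ and some $\gamma<1$. By Theorem 3.1, there is $T_0$, independent of the problem, such that $D\eta\le\theta'\eta^-$ and $2(1+h)\eta g(z)\le\delta^2R^2$ from time $T_0$ on.

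Regard $T_0$ as the initial time. By Theorem 3.1, the new initial error is at most $CR$. We apply Proposition 3.3 to this restarted solution with the parameters $\theta',\gamma,N$. Then $2E\le\Lambda^2+\delta^2R^2$ and $\tau(T)=(1+o(1))H(T)/\ell\to\infty$. In (20), let $t_1$ be the first time at which $\tau\ge\sqrt{\tau(T)}$. For fixed $S$ and uniformly in $t\in[T-S,T]$, we have $\tau(t)\ge\tau(T)-S$ and $\eta(t)=(1+o(1))\eta(T)$. Hence
$$H(T)\frac{\|p(t)\|}{\eta(t)}\le N(\Lambda+\delta R)+o(1)R,\qquad1-\alpha(t)=\frac\delta N+o(1).\tag{26}$$

Let $\zeta=Az-p/\eta$. From $\eta(1+D)Az=Dp+\alpha p$ we get
$$(1+D)\zeta=(\alpha-1)\frac p\eta+\frac{D\eta}\eta\Big(\frac p\eta\Big)^-.$$
By (11) and (25) for the restarted solution, the right-hand side has norm at most $C_\delta R(1+T-t)e_\theta(T-t)/H(T)$ for large $T$. Also $\|\zeta(T_0)\|\le CR/\eta(T_0)$. Represent $\zeta(T)$ by (12) with $\nu=1>\theta$, starting at $T_0$. Choose $S$ so large that the times before $T-S$ contribute at most $\delta R/H(T)$ for large $T$. On the remaining times we use (26). This gives
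$$H(T)\|\zeta(T)\|\le\delta(\Lambda+\delta R)+\delta R+o(1)R.$$
Therefore $H(T)\|Az(T)\|\le(1+2\delta)(\Lambda+\delta R)+\delta R+o(1)R$. Since $\delta$ is arbitrary and $\Lambda\le CR$, we conclude that $H(T)\|Az(T)\|\le\Lambda+o(1)R$.

For $\beta>0$, represent $Ax(T)$ by (12) with $\nu=1/\beta$. By Theorem 3.1 and (11), the times before $T-S$ contribute an arbitrarily small multiple of $R/H(T)$ when $S$ is large. Since $H(T-S)/H(T)\to1$, the same bound holds for $Ax(T)$. ∎

## 4 The Lower Bounds

All examples in this section have $n=m=1$ and $A=a\ge0$. For $h>0$ they satisfy $Dx(0)=0$, which is the initialization $x_0=x_1$ of [9]. We use three observations.

(a) Multiplying $x$ and $\lambda$ by $\varrho>0$, and replacing $F$ by $\varrho^2F(\cdot/\varrho)$, preserves (6) and multiplies $R$ by $\varrho$.

(b) The objective $F(x)-\lambda^*ax$ has multiplier $\lambda^*$ and gap $F$. For $\lambda^*\le0$ its error is $\mathcal E(x)=F(x)+|\lambda^*|ax$.

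(c) A trajectory can be prescribed, and the objective read off from it, as was done for gradient flows in [13]. Let $x,\lambda$ satisfy $D\lambda=a\eta w$, and put $u=-y-a\lambda$. Suppose that, for $t>0$, $z$ is positive and strictly decreasing, and $u$ is non-negative and non-increasing. Define $g'(z(t))=u(t)$ and $g'=0$ on $(-\infty,0]$. Interpolate linearly across gaps, and extend by a constant to the right. Then $g=\int_0^\cdot g'$ is convex, $g\ge0=g(0)$, and $(x,\lambda)$ solves (6).

**Theorem 4.1** Let Assumption 2.1 hold and let $T\in\mathbb T$ be positive. There is $c>0$, depending only on $\beta,h,\theta$, for which the following hold with any prescribed values of $R>0$ and $|\lambda^*|$.

(i) There are a problem with $F(x)=x^2/2$ and a solution such that
$$\mathcal E(x(T))\ge\frac{cR(R+|\lambda^*|)}{H(T)},\qquad|Ax(T)|\ge\frac{cR}{H(T)},\qquad|x(T)|\ge\frac{cR}{\sqrt{H(T)}}.$$

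(ii) There are a problem with Lipschitz gradient and a solution such that
$$|Dx(T)|\ge cR\sqrt{\eta(T)}/H(T).$$

(iii) For each $\delta\in(0,1)$, there are a problem with Lipschitz gradient and a solution such that
$$|Ax(T)|\ge(1-\delta)\frac{|\lambda(0)|}{\int_0^T\eta}>0.$$
If $T\ge1$, this solution also satisfies $R\le C|\lambda(0)|$ and $R_1\le C|\lambda(0)|\sqrt{\eta(0)/H(T)}$.

Since $H\to\infty$, part (iii) shows that the coefficient $1$ of $\|\lambda(0)\|$ in Theorem 3.2 cannot be lowered.

*Proof* By (a) and (b), it suffices to construct each example for one value of $R$. We write $H=H(T)$.

(i) Take $g=0$, $x(0)=1$, $Dx(0)=0$ and $\lambda(0)=-1/a$. Then (6) gives $y-1=-a^2\int_0^t\eta w$. Let $M=\sup_{(0,T]}|y-1|$. Since $r+1/r=2+\beta$,
$$y-1=(1+rD)\psi,\qquad\text{where}\quad\psi=(1+r^{-1}D)(x-1).$$
Both $\psi$ and $x-1$ vanish at $0$, so (12) gives $|\psi|\le M$ and $|x-1|\le M$. The two equations then give $|Dx|+|D^2x|\le CM$, and so $|w-1|\le CM$. Consequently $M\le a^2H(1+CM)$.

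Choose $a^2=c_0/H$ with a constant $c_0$ so small that this forces $M\le\frac12$. Then $x(T)\ge\frac12$, while
$$R^2=a^{-2}+\eta(0)+2a^2\eta(0)^2\le CH.$$
The three inequalities follow, the first one by (b).

(ii), (iii) Let $a^2\ge1/\eta(T)$ and $\phi=e_1/e_1(T)$ on $[0,T]$. If $h>0$, put $\phi(-h)=\phi(0)$. Then $D\phi=\phi/(1+h)$ and $0\le D^2\phi\le C\phi$ for $t>0$, and $|D^3\phi|\le C\phi$ for $t>h$. Also $\phi\le\eta/\eta(T)$ by (11). For $\kappa>0$, prescribe
$$x=1-\kappa\phi,\qquad\lambda(t)=-\frac1a-a\int_t^T\eta w.$$
There is a constant $\kappa_0>0$ such that, for $\kappa\le\kappa_0$, the functions $x,z,w,y$ take values in $[\frac12,1]$ and
$$u=1-y+a^2\int_t^T\eta w\in[0,\,1+a^2H],$$
$$Du=-Dy-a^2\eta w\le\frac{\eta}{\eta(T)}\Big(C\kappa-\frac12\Big)\le0\qquad(t>h).$$
Moreover, $z=1-\kappa\big(1+\frac\beta{1+h}\big)\phi$ is strictly decreasing on $(0,T]$. So (c) applies. The derivative $g'$ is Lipschitz. Indeed, for $h>0$ it has finitely many linear pieces, and for $h=0$ the function $\dot u$ is bounded while $\dot z\le-\kappa e^{-T}$.

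Since $a^2H\ge1$ and $0\le g'\le1+a^2H$, we have
$$R_1^2\le C\eta(0)a^2H,\qquad \frac a2\int_0^T\eta\le|\lambda(0)|\le\frac1a+a\int_0^T\eta,\qquad R\le CaH.$$
For (ii), take $a^2=1/\eta(T)$ and $\kappa=\kappa_0$. Then $|Dx(T)|=\kappa_0/(1+h)\ge cR/(aH)$, as claimed. For (iii), note that $Ax(T)=a(1-\kappa)$, and take $\kappa$ small and $a$ large. The last assertion follows because $\int_0^T\eta\ge H/2$ for $T\ge1$. ∎

The problems in Theorem 4.1 depend on $T$. For the objective error and the feasibility measure, a single problem comes close to the bound at all times, provided that its gradient is only required to be continuous.

**Theorem 4.2** Let Assumption 2.1 hold. Let $\varphi>0$ be continuous and strictly decreasing with $\int_0^\infty\eta\varphi<\infty$; an example is $\varphi=1/(H\log^2(e+H))$. Then there are a one-dimensional problem with continuously differentiable objective and a solution such that
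$$\mathcal E(x(t))\ge|Ax(t)|\ge\varphi(t)\qquad\text{for all }t\in\mathbb T.$$

*Proof* Put $\varphi_0=\varphi$. For $i=0,1,2$, define $\varphi_{i+1}$ by $D\varphi_{i+1}=\gamma(\varphi_i-\varphi_{i+1})$, where all four functions equal $\varphi(0)$ for $t\le0$. By (12) and induction, $\varphi_{i+1}>\varphi_i$ for $t>0$, and $\varphi_{i+1}$ is strictly decreasing on $\mathbb T$. By Lemma 2.1,
$$\gamma\eta\varphi_i\ge(\gamma-\theta)\eta\varphi_{i+1}+(1+\theta h)D(\eta\varphi_{i+1}).$$
Hence $\int_0^\infty\eta\varphi_i<\infty$ and $\varphi_i\to0$ for each $i$.

Let $x=\varphi_3$. For $\nu\in\{1,\beta\}$ we have $\nu\gamma<1$ and
$$(1+\nu D)\varphi_{i+1}=(1-\nu\gamma)\varphi_{i+1}+\nu\gamma\varphi_i.$$
Thus $z$ decreases strictly to $0$, and $cx\le w\le x$. The functions $y$ and $Dy$ are fixed linear combinations of $\varphi_0,\dots,\varphi_3$, so $|y|+|Dy|\le Cx$.

Put $\lambda(t)=-a\int_t^\infty\eta w$. Then $u=-y-a\lambda$ tends to $0$, and $Du\le(C-ca^2\eta(0))x\le0$ once $a\ge1$ is large. Observation (c) now gives a continuous $g'$. Since $ax\ge\varphi$, it remains to take $\lambda^*=-1$ in (b). ∎

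Finally, we show that the threshold (8) cannot be raised.

**Theorem 4.3** For all $\beta,h\ge0$ and every positive scaling $\eta$, there are a one-dimensional problem and a solution with
$$\mathcal E(x(t))\ge\frac1{2e_{\theta^*}(t)}\qquad\text{for all }t\in\mathbb T.$$
The objective has a Lipschitz gradient unless $\theta^*=1/\beta$. In particular, for each $\theta>\theta^*$, the conclusion of Theorem 3.1 fails for $\eta=e_\theta$.

*Proof* Take $x=1/e_\nu$, $\lambda=0$ and $\lambda^*=-1$. Then $Dx=-\nu x$, and
$$z=(1-\beta\nu)x,\qquad w=(1-\nu)z,\qquad u=-y=-\big(\nu^2-(2+\beta)\nu+1\big)x.$$
Equations (6) hold in each of the following cases, which cover all $\beta$ and $h$.

- If $\theta^*=2r+hr^2$, take $\nu=r$, $a=0$ and $g=0$. Then $u=0$ and $\mathcal E\ge x^2/2=1/(2e_{\theta^*})$.
- If $\theta^*=1$ and $\beta<1$, take $\nu=a=1$ and $g(z)=\frac{\beta z^2}{2(1-\beta)}$. Then $w=0$, $u=\beta x=g'(z)$ and $\mathcal E\ge x$.
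- If $\theta^*=1/\beta$, take $\nu=1/\beta\le1$, $a=1$ and $g=|\cdot|$. Then $z=w=0$, $u=(2\nu-\nu^2)x\in\partial g(0)$ and $\mathcal E\ge x$.

For $h>0$ these solutions can be made to start at rest. Resetting $x(-h)=x(0)$ leaves $z(t)$ unchanged for $t\ge h$, and leaves $u(t),w(t)$ unchanged for $t\ge2h$. It increases $u(h)$ by $\nu/h$. Set $\lambda(0)=-ha\eta(h)w(h)$. In the first two cases redefine $g$ by (c), and in the third replace it by $(1+\nu/h)|\cdot|$. The bounds on $\mathcal E$ remain valid.

The last assertion holds because $H\ge e_\theta$ when $\eta=e_\theta$ and $\theta\le1$, and $H\ge e_\theta/\theta$ when $\theta>1$. ∎

## 5 Consequences for the Dynamical System and the Algorithm

We return to the original variables and take $\theta=\frac12$, as in [9]. Suprema are over all problems (1) and all solutions with given $\mu$, given $\|\lambda^*\|$ and given initial error $R$ from (9). The sign $\asymp$ means equality up to constant factors. Theorems 3.1 and 4.1 give the next two corollaries. They remain true if the suprema are restricted to objectives with Lipschitz gradient.

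**Corollary 5.1** Let $0\le\beta<2/\sqrt\mu$, $\eta>0$ and $0\le\dot\eta\le\frac{\sqrt\mu}2\eta$. Put $H(t)=\eta(t_0)/\sqrt\mu+\int_{t_0}^t\eta$. For System (2) and every $t>t_0$,
$$\begin{cases}\sup|f(x(t))-f(x^*)|\asymp R(R+\|\lambda^*\|)/H(t),\\ \sup\|Ax(t)-b\|\asymp R/H(t),\\ \sup\|x(t)-x^*\|\asymp R/\sqrt{\mu H(t)},\\ \sup\|\dot x(t)\|\asymp R\,\mu^{-1/4}\sqrt{\eta(t)}/H(t).\end{cases}$$
The constants depend only on $\beta\sqrt\mu$.

**Corollary 5.2** Let $h=\sqrt{\mu s}$, $0\le\beta<2/h$ and $0<\eta_{k-1}\le\eta_k\le(1+h/2)\eta_{k-1}$. Put $H_k=\eta_0/h+\sum_{i=1}^{k-1}\eta_i$. For Scheme (3) with $x_0=x_1$ and every $k\ge2$,
$$\begin{cases}\sup|f(x_k)-f(x^*)|\asymp R(R+\|\lambda^*\|)/H_k,\\ \sup\|Ax_k-b\|\asymp R/H_k,\\ \sup\|x_k-x^*\|\asymp R/\sqrt{\mu H_k},\\ \sup\|x_k-x_{k-1}\|\asymp R\sqrt{s\eta_{k-1}/h}\,/H_k.\end{cases}$$
The constants depend only on $\beta$ and $h$.

**Example 5.1** The scaling that performs best in the first experiment of [9] equals $k^3$ for large $k$. For it, [9] guarantees $\mathcal O(k^{-3/2})$ for the objective error and the feasibility measure, whereas the exact worst-case order is $k^{-4}$. A constant scaling, which [9] does not cover, gives the order $1/k$.

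**Remark 5.1** (i) By Theorems 3.1 and 4.3, the supremum of the exponential rates that can be guaranteed for the objective error of System (2), over all scalings, is $\theta^*\sqrt\mu$. It equals $\sqrt\mu$ for $\beta\le1/(2\sqrt\mu)$ and is smaller for larger $\beta$. The exponent in [9] is $\sqrt\mu/4$. Without Hessian-driven damping, the exponent $\sqrt\mu$ was already reached in [5].

(ii) The method of multipliers with steps $\eta_i$ is the proximal point method on the dual problem. It satisfies $\|Ax_k-b\|\le\|\lambda_1-\lambda^*\|/\sum_{i=1}^{k-1}\eta_i$; see Güler [14]. By Theorem 4.1(iii), no parameters allowed by Assumption 2.1 give Scheme (3) a smaller guarantee of this form.

## 6 Conclusions

For non-decreasing scalings whose relative growth is bounded by a constant below $\theta^*$, the worst-case errors of System (2) and Scheme (3) are governed by the accumulated scaling $H$. We have found their exact order for each of the four quantities studied in [9], and we have shown that $\theta^*$ cannot be raised.

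Three questions remain open here: the borderline case $\theta=\theta^*$, the sharp constants outside the setting of Theorem 3.2, and non-monotone sequences $\eta_k$, which the discrete theorem of [9] does not explicitly exclude.

## Appendix

*Proof of Lemma 2.2* Replacing $x$ by $x-\xi$ turns $y,w$ into $y-\xi,w-\xi$, so we may take $\xi=0$. Define $\rho>0$ by $2\rho+h\rho^2=\gamma$. By (8) and (10), $\rho<r$, $\rho<\frac12$ and $\beta\rho<\frac12$. With $X_i=(D+\rho)^ix$, we have
$$y=a_0X_0+a_1X_1+X_2,\qquad w=b_0X_0+b_1X_1+\beta X_2,$$
where
$$a_0=\rho^2-(2+\beta)\rho+1\in(0,1),\qquad a_1=2+\beta-2\rho,$$
$$b_0=(1-\rho)(1-\beta\rho)\in(0,1-\rho],\qquad b_1=1+\beta-2\beta\rho\ge1.$$
Put $d=\beta a_0+b_0$. Then $a_1b_1-d\ge1-\rho>0$. The matrix
$$M=\begin{pmatrix}a_0b_1+a_1b_0&d\\ d&\beta a_1+b_1\end{pmatrix}$$
has positive diagonal and determinant $d(a_1b_1-d)+a_0b_1^2+\beta a_1^2b_0>0$. So it is positive definite.

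Let $X=(X_0,X_1)$ and $Y=(X_1,X_2)=(D+\rho)X$, with $M$ acting blockwise. Expanding both sides shows that
$$\langle y,w\rangle=\langle X,MY\rangle+a_0b_0\|X_0\|^2+(a_1b_1-d)\|X_1\|^2+\beta\|X_2\|^2.$$
The last three terms add up to at least $c\|w\|^2$. Define
$$Q(x,Dx)=\frac{\langle X,MX\rangle}{2(1+\rho h)}.$$
For $h=0$ we get $(\gamma+D)Q=\langle X,MY\rangle$. For $h>0$ we have $X^-=(1+\rho h)X-hY$ and $1+\gamma h=(1+\rho h)^2$. Hence
$$(\gamma+D)Q=\langle X,MY\rangle-\frac{h\langle Y,MY\rangle}{2(1+\rho h)}\le\langle X,MY\rangle.\qquad∎$$

*Proof of Lemma 2.3* Let $\omega=e_\nu/\eta$. Assumption 2.1 and $\nu>\theta$ give
$$0\le D\omega\le\nu\omega,\qquad\omega(t)\le\omega(T)\,\frac{e_\theta(T-t)}{e_\nu(T-t)},$$
and the last ratio decays exponentially in $T-t$. By Lemma 2.1, $(1+\nu h)D(e_\nu\phi)\le\omega D\psi$. Integrating by parts and using $\psi(T)=0$, we obtain
$$(1+\nu h)\big(e_\nu(T)\phi(T)-\phi(0)\big)\le-\omega(0)\psi(0)-\int_0^T\psi^-D\omega\le C\delta\,\omega(T).$$
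Divide by $e_\nu(T)$, and note that $H(T)\le C\eta(0)e_\nu(T)$ by (11). ∎
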